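\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\fm}{\mathbf{fm}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\fraks}{\mathfrak{s}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{informal}{Informal Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\title{Inference on Optimal Policy Values When the Policy Cannot Be Learned at the Root-$n$ Rate: Sharp Thresholds via Extrapolated Softmax Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
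Standard root-$n$ confidence intervals for the value of an optimal treatment policy need conditions under which the policy itself can be learned with regret $o(n^{-1/2})$. We show that this is unnecessary, and we find the exact boundary of root-$n$ inference. Suppose that the treatment contrasts are $s$-H\"older in $d$ covariates and that the positive sub-optimality gaps have a $\gamma$-H\"older density. Ties between treatments may have any probability. In a randomized trial, root-$n$ inference is possible above, and impossible below, the threshold
\[
s^\ast(\gamma)=d\cdot\sup_{k\ge2}\frac{(k-1)(k+\gamma)}{k\{2(1+\gamma)(k-1)+1\}}.
\]
For a Lipschitz density the threshold is $3d/10$. Learning the policy to the same accuracy needs $s\ge d/2$, and the existing guarantee for softmax smoothing needs $s>3d/2$. We also find the minimax exponent below the threshold, for all $s$ if the covariate density is known and for $s\ge d/4$ if it is not. The problem has infinitely many phases: each integer $k\ge2$ attains the supremum on an interval of values of $\gamma$. Our estimator is efficient when the best treatment is unique. It extends to observational data and to other maxima of scores, including the $L^1$ calibration error.
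\end{abstract}

\section{Introduction}

An organization that considers personalizing a treatment would like to know first what personalization could achieve. Let $Z=(X,A,Y)$ consist of covariates, a treatment $A\in[N]$ and an outcome, and let $Q^\ast(a,x)=\E[Y\mid A=a,X=x]$. Under the usual causal assumptions, the best mean outcome that any policy can achieve is
\[
V^\ast=\E\Big[\max_{a\in[N]}Q^\ast(a,X)\Big].
\]
An interval for $V^\ast$ is most useful if it can be computed from less data than a good policy requires. Whitehouse, Chen, Austern and Syrgkanis~\cite{WCAS} motivate their work by this use, and they raise the question of whether the number $V^\ast$ is easier to estimate than the policy.

The obstacle is the kink of the maximum. When two treatments tie with positive probability, regular estimators do not exist in the unrestricted model~\cite{HP}. The authors of~\cite{WCAS} replace the maximum by a softmax, which is exact at ties, and apply a first-order correction. If the positive sub-optimality gaps have a bounded density, their estimator is asymptotically linear once $Q^\ast$ is learned faster than $n^{-3/8}$ in $L^2$. For $s$-H\"older regressions on $[0,1]^d$, this means $s>3d/2$. Methods that evaluate a learned policy~\cite{LvdL,Shi} need its regret to be $o(n^{-1/2})$, which sup-norm bounds deliver when $s>d/2$. In both cases the policy is already learnable to within the width of the interval. These results therefore leave the question open.

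\subsection{Our Contributions and Overview}

We answer the question by finding the minimax exponent for $V^\ast$. It depends on the smoothness $\gamma$ of the density of the gaps, a quantity that margin conditions do not measure. The case $\gamma=0$ is a bounded density. Define
\begin{equation}\label{eq:Lambda}
\Lambda_k=2+\frac{1+2\gamma}{k}+\frac ds\Big(1-\frac1k\Big)\Big(1+\frac\gamma k\Big),\qquad
\Lambda=\sup_{k\ge2}\Lambda_k,\qquad
r=\min\Big\{\frac12,\frac{2+\gamma}{\Lambda}\Big\},
\end{equation}
where $k$ ranges over the integers. Solving $\Lambda_k=2(2+\gamma)$ for $s$ gives the threshold
\begin{equation}\label{eq:threshold}
s^\ast(\gamma)=d\cdot\sup_{k\ge2}\frac{(k-1)(k+\gamma)}{k\{2(1+\gamma)(k-1)+1\}}\in\Big(\frac d4,\frac d2\Big].
\end{equation}

\begin{informal}
In a randomized trial with $s>s^\ast(\gamma)$, there is an asymptotically linear estimator of $V^\ast$, whatever the probability of ties. It is efficient when the best treatment is unique. If $s<s^\ast(\gamma)$, every estimator fails to be root-$n$ consistent at some fixed law. With a known covariate density, or with $s\ge d/4$, the minimax error is $n^{-r+o(1)}$.
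\end{informal}

\begin{itemize}
\item In Section~\ref{sec:main} we construct the estimator and its confidence intervals (Theorem~\ref{thm:normal}). The baseline outcome and the covariate density need not be smooth.
\item In Section~\ref{sec:minimax} we give the matching lower bounds (Theorem~\ref{thm:minimax}). We also show that for every $\gamma>0$ and $s<d/2$, estimating the value is polynomially easier than learning the policy (Proposition~\ref{prop:regret}).
\item In Section~\ref{sec:general} we extend the estimator to general maxima of scores.
\end{itemize}

The upper bound rests on two ideas. First, the bias of a softmax has an expansion in powers of its temperature $t$. Ties contribute the term of order $t$, and this is the term that the softmax of~\cite{WCAS} removes. Combining several temperatures removes the later terms too, leaving a bias of order $t^{2+\gamma}$.

Second, the smoothed functional must be corrected to high order, and its $k$th derivative has size $t^{1-k}$. We use a softmax that is exactly linear near ties. Its higher derivatives then vanish outside a set of probability $O(t)$, even if most units are tied. The $k$th correction has error of order at most $t^{2+\gamma}$ as long as $t\ge n^{-1/\Lambda_k}$, up to logarithms.

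The lower bound shows that each of these constraints is real. For each $k$ we build two families of treatment effects that agree in their first $k-1$ moments, have smooth gap densities, and have different values.

\subsection{Related Work}

\paragraph{Inference on Optimal Policy Values:} Our starting point is~\cite{WCAS}, from which we take the estimand, the idea of a smoother that is exact at ties, and the limiting influence function. Luedtke and van der Laan~\cite{LvdL} and Shi, Lu and Song~\cite{Shi} handle ties by evaluating learned policies. Chen, Chen and Gao~\cite{CCG} study plug-in estimators under a regular decision boundary and a sup-norm rate $o(n^{-1/4})$. Recent work treats reinforcement learning~\cite{Lu} and restricted policy classes in adaptive experiments~\cite{WBS}. Our results cover regressions whose optimal estimation rate is slower than $n^{-1/4}$, with a gap density that is positive at zero.

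\paragraph{Policy Learning:} Regret bounds under margin conditions come from Audibert and Tsybakov~\cite{AT}; see also~\cite{LC}. Our design assumption is a version of their strong density assumption, and Proposition~\ref{prop:regret} adapts their lower bound. For $\gamma=0$ our upper rate follows from their plug-in bound and sample splitting. Kong, Valiant and Brunskill~\cite{KVB} show that the value can be easier than the policy in linear models with Gaussian covariates.

\paragraph{Estimation of Functionals:} Smooth integral functionals have root-$n$ threshold $d/4$~\cite{BM,KP}. Our corrections use the multiscale truncation of~\cite{KP} and of higher-order influence functions~\cite{RLTV}, with undersmoothed fits on separate folds as in~\cite{NR}. At the other extreme, estimating the $L^1$ norm of a regression function is only logarithmically easier than estimating the function~\cite{LNS}. Lower bounds by moment matching originate in that work and were developed in~\cite{CL}. Levy and van der Laan~\cite{Levy} use higher-order kernels to exploit smoothness of the law of the conditional treatment effect when estimating its distribution function. Bach~\cite{Bach} applies Richardson extrapolation to smoothed maxima in optimization. What is new here is the exponent~\eqref{eq:Lambda}, the estimator that attains it, and the construction that shows it to be optimal.

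\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ and $\alpha=s/d$. A function is $s$-H\"older if its derivatives up to order $\lceil s\rceil-1$ are bounded and those of top order are H\"older continuous with exponent $s+1-\lceil s\rceil$. The corresponding norm is $\|\cdot\|_{C^s}$, and $0$-H\"older means bounded. The norms $\|\cdot\|_{L^p}$ refer to the law of the data. We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le C(\log n)^CB$. The constant $C$ depends on the fixed parameters of the model and of the construction, but not on $n$ or on the law.

\section{Problem Formulation and Preliminaries}

\subsection{Assumptions and Identification}

\begin{assumption}\label{ass:causal}
The observations $Z_1,\dots,Z_n$ are i.i.d., with $X\in[0,1]^d$, $N\ge2$ and $|Y|\le1$. There are potential outcomes with $Y=Y(A)$, and each $Y(a)$ is independent of $A$ given $X$. The propensity $p^\ast(a\mid x)=\P(A=a\mid X=x)$ is at least some $\eta>0$.
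\end{assumption}

This identifies $V^\ast$ with $\max_\pi\E[Y(\pi(X))]$. We speak of a randomized trial when $p^\ast$ is known. Define the contrasts and the sub-optimality gaps by
\[
\theta_a(x)=Q^\ast(a,x)-Q^\ast(1,x),\qquad \Delta_a=\max_{a'}\theta_{a'}(X)-\theta_a(X).
\]

\begin{assumption}\label{ass:smooth}
Each contrast satisfies $\|\theta_a\|_{C^s}\le M$ on $[0,1]^d$. The covariates have a density $g\le M$. For every $x$ in their support and every $\varrho\le1$, we have $\P(\|X-x\|_\infty\le\varrho)\ge\varrho^d/M$.
\end{assumption}

Any density on the cube that is bounded above and away from zero satisfies the design condition.

\subsection{Gap Assumption and Smoothing}

For $u\in[0,\infty]^N$, let $F(u)=\P(\Delta_a\le u_a\text{ for all }a)$.

\begin{assumption}\label{ass:gap}
For all $a$ and $t>0$, $\P(0<\Delta_a\le t)\le Mt$. For each $u\in([0,1]\cup\{\infty\})^N$ there is a polynomial $p_u$ of degree at most $\lceil\gamma\rceil$ such that
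\[
|F(tu)-p_u(t)|\le Mt^{1+\gamma}\qquad\text{for }0<t\le1/M.
\]
\end{assumption}

Ties enter through the constant term of $p_u$ and are unrestricted. For $\gamma=0$, the second condition follows from the first after enlarging $M$, so the bounded density condition of~\cite{WCAS} suffices. With two treatments, it suffices that the law of the treatment effect $\theta_2(X)$ near zero consist of an atom at zero and a $\gamma$-H\"older density on each side. With more treatments, it suffices that for each pattern of ties and each set of best treatments, the distinct positive gaps have a $\gamma$-H\"older joint density on the positive orthant. The last two claims follow by integrating Taylor expansions.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The \emph{flat-top softmax} of $q\in\R^N$ is
\[
\fm(q)=\frac{\sum_aq_aw_a(q)}{\sum_aw_a(q)},\qquad w_a(q)=\prod_{a'}\chi(q_{a'}-q_a).
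\]
With $S=\lceil\gamma\rceil+2$, its extrapolation at temperature $t$ is
\[
\varphi_t(q)=\sum_{\ell=1}^Sc_\ell\,\ell t\,\fm\Big(\frac q{\ell t}\Big),\qquad c_\ell=(-1)^{\ell-1}\binom S\ell.
\]
Let $\fraks(q)\in\R^N$ be the uniform distribution on the maximizing coordinates of $q$. The next lemma is proved in Appendix~\ref{app:smoother}.

\begin{lemma}\label{lem:smoother}
The function $\varphi_t$ is smooth and has the following properties.
\begin{enumerate}
\item We have $\varphi_t(q+c\1)=\varphi_t(q)+c$ and $|\varphi_t(q)-\max_aq_a|\lesssim t$. For each $k\ge1$, $\|\nabla^k\varphi_t\|_\infty\lesssim t^{1-k}$.
\item If no gap $\max_{a'}q_{a'}-q_a$ lies in $(0,(2S+1)t]$, then $\varphi_t(q')=\fraks(q)^\top q'$ whenever $\|q'-q\|_\infty\le t/2$.
\item Under Assumption~\ref{ass:gap}, $|\E\varphi_t(\theta(X))-\E\max_a\theta_a(X)|\lesssim t^{2+\gamma}$ for $t\le1/(4SM)$.
\end{enumerate}
\end{lemma}

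\section{Inference on the Optimal Value}\label{sec:main}

Let $\wh Q$ and $\wh p$ be nuisance estimates that are independent of the sample. Define the scores
\[
\wh\Gamma_a=\wh Q(a,X)+\frac{1\{A=a\}}{\wh p(a\mid X)}\{Y-\wh Q(a,X)\},\qquad W_a=\wh\Gamma_a-\wh\Gamma_1,
\]
and let $\Gamma_a$ be the same score with the true nuisances. The conditional bias of $\wh\Gamma_a$ is
\[
b_a(x)=\E[\wh\Gamma_a\mid X=x]-Q^\ast(a,x)=\{\wh Q(a,x)-Q^\ast(a,x)\}\Big\{1-\frac{p^\ast(a\mid x)}{\wh p(a\mid x)}\Big\}.
\]
It vanishes in a randomized trial, where we take $\wh p=p^\ast$. The estimator is built in three steps.

\paragraph{Tuning.} Fix $0<y<1/\Lambda$ and put $t=n^{-y}$. Letting $k\to\infty$ in~\eqref{eq:Lambda} shows that $\Lambda\ge2+1/\alpha$, so
\[
\kappa=\frac{\alpha}{2\alpha+1}-y>0.
\]
Fix an integer $\bar k\ge\max\{2,(1+\gamma)/\kappa\}$. Set aside folds $0,1,\dots,\bar k$, each of size $m=\lfloor n/\log n\rfloor$. Let $\P_n$ denote the average over the remaining $n-o(n)$ observations. Put
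\[
R_k=t^{-(1+\gamma/k)/\alpha}.
\]
Let $K_1$ be the least power of $2^d$ with $K_1\ge m^{1/(2\alpha+1)}$, and let $K_j=2^{d(j-1)}K_1$. Let $J\ge1$ be the first index with $K_J\ge R_2$.

\paragraph{Regressions.} For $j\in[J]$, divide $[0,1]^d$ into $K_j$ equal cubes. For a cube $I$, let $I^+$ be the concentric cube with three times the side. On $I$, let $\wh\theta_j^{(l)}$ be the least squares fit of $W$ by a polynomial of degree less than $s$, using the observations of fold $l$ in $I^+$. If the fit is not unique, set it to zero. The pilot estimate is $\wt\theta=\wh\theta^{(0)}_1$. For $l\ge1$, put $\wh\theta_0^{(l)}=\wt\theta$ and
\[
\wh D_j^{(l)}=\wh\theta_j^{(l)}-\wh\theta_{j-1}^{(l)}.
\]

\paragraph{Corrections.} For $2\le k\le\bar k$ and $i\in[k]$, let $\mathcal J_{k,i}$ be the set of $(j_l)_{l\in[k]\setminus\{i\}}\in[J]^{k-1}$ with $\prod_{l\ne i}K_{j_l}\le R_k^{k-1}$. For such an index put
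\[
j^\dagger=\max\big(\{j_l-1:l<i\}\cup\{j_l:l>i\}\big).
\]
We estimate the tensor $(\theta-\wt\theta)^{\otimes k}(X)$ by
\[
U_k(Z)=\sum_{i=1}^k\sum_{j\in\mathcal J_{k,i}}\Big(\bigotimes_{l<i}\wh D^{(l)}_{j_l}(X)\Big)\otimes\big(W-\wh\theta^{(i)}_{j^\dagger}(X)\big)\otimes\Big(\bigotimes_{l>i}\wh D^{(l)}_{j_l}(X)\Big).
\]
The estimator is $\wh V_n=\P_n(\Psi_1+\dots+\Psi_{\bar k})$, where
\[
\Psi_1=\varphi_t(\wt\theta(X))+\nabla\varphi_t(\wt\theta(X))^\top\{\wh\Gamma-\wt\theta(X)\},\qquad
\Psi_k=\frac1{k!}\big\langle\nabla^k\varphi_t(\wt\theta(X)),U_k(Z)\big\rangle.
\]

If $g$ is known, we can use a \emph{known-design version}, which differs in two ways. Folds $1,\dots,\bar k$ use population Gram matrices in place of empirical ones. In each summand of $\Psi_k$, $k\ge2$, the part containing $\wh\theta^{(i)}_{j^\dagger}$ is integrated against $g$ instead of being averaged by $\P_n$.

The next proposition compares $\wh V_n$ with an oracle that knows the best treatments and breaks ties uniformly. Its score is $\Xi=\fraks(\theta(X))^\top\wh\Gamma$. We give the proof in Appendix~\ref{app:upper}.

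\begin{prop}\label{prop:master}
Suppose Assumptions~\ref{ass:causal}--\ref{ass:gap} hold. Treat the nuisance estimates as fixed, with $\|\wh\Gamma\|_{L^\infty}\lesssim1$ and $\|b\|_{L^\infty}\lesssim K_J^{-\alpha}$. Suppose that $(2+\gamma)y<2\alpha$, or that the known-design version is used. Then there is an event $\mathcal E$ of probability $1-O(1/n)$ such that
\[
\E\big[|\wh V_n-\P_n\Xi|\,1_{\mathcal E}\big]\lesssim\sqrt{t/n}+\|b\|_{L^1}+(\log n)^Ct^{2+\gamma}.
\]
On $\mathcal E$, the score $\Psi_1$ is bounded by a constant and $\|\Psi_1-\Xi\|_{L^2}^2\lesssim t$.
\end{prop}

Now suppose $s>s^\ast(\gamma)$. Replacing $s$ by $\min\{s,d\}$ preserves this inequality, so we may assume $s\le d$. By~\eqref{eq:threshold} we can choose $y$ with
\begin{equation}\label{eq:window}
\frac12<(2+\gamma)y<\min\Big\{\frac{2+\gamma}\Lambda,\,2\alpha,\,\frac23\Big\}.
\end{equation}

\begin{theorem}\label{thm:normal}
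Suppose Assumptions~\ref{ass:causal}--\ref{ass:gap} hold, together with the following conditions.
\begin{enumerate}
\item \emph{(Smoothness)} We have $s>s^\ast(\gamma)$, and $y$ is chosen as in~\eqref{eq:window}.
\item \emph{(Consistency)} We have $\|\wh\Gamma\|_{L^\infty}\lesssim1$ and $\|\wh\Gamma-\Gamma\|_{L^2}=o_\P(1)$.
\item \emph{(Product Bias)} We have $\|b\|_{L^1}=o_\P(n^{-1/2})$ and $\|b\|_{L^\infty}=o_\P(n^{-1/3})$.
\end{enumerate}
Then, without knowledge of $g$,
\[
\sqrt n(\wh V_n-V^\ast)=\frac1{\sqrt n}\sum_{i=1}^n\rho(Z_i)+o_\P(1),\qquad \rho(Z)=\fraks(\theta(X))^\top\Gamma-V^\ast.
\]
\end{theorem}

The function $\rho$ is the influence function found in~\cite{WCAS}. It is the efficient influence function when the best treatment is almost surely unique~\cite{LvdL}. In a randomized trial, Condition 3 is automatic. Condition 2 then holds for any bounded, universally consistent $\wh Q$~\cite{Stone}, which can be fitted on a vanishing fraction of the data. In an observational study, the first part of Condition 3 follows from the usual product rate in $L^2$.

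\begin{corollary}\label{cor:ci}
Under the conditions of Theorem~\ref{thm:normal}, let $\wh\sigma^2=\P_n\Psi_1^2-(\P_n\Psi_1)^2$. If $\E\rho^2>0$, then $\sqrt n(\wh V_n-V^\ast)/\wh\sigma$ converges in law to a standard normal. The corresponding Wald intervals therefore have asymptotically exact coverage.
\end{corollary}

\begin{rmk}\label{rmk:phases}
The table gives the threshold and the order $k$ that attains it.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$\gamma$&$0$&$1/4$&$1/2$&$1$&$2$&$\to\infty$\\
\midrule
$s^\ast(\gamma)/d$&$1/2$&$2/5$&$65/192$&$3/10$&$2/7$&$\to1/4$\\
$k$&$\infty$&$\infty$&$6$&$2$&$2$&$2$\\
\bottomrule
\end{tabular}
\end{center}
Every finite order occurs. With $z=1/k$, the ratio in~\eqref{eq:threshold} equals
\[
\frac{(1-z)(1+\gamma z)}{2(1+\gamma)-(1+2\gamma)z}.
\]
For $\gamma>0$ this is a strictly concave function divided by a positive affine one. It therefore has a unique maximizer on $[0,1/2]$, which is continuous in $\gamma$. The derivatives at the endpoints show that the maximizer is $0$ exactly when $\gamma\le(\sqrt3-1)/2$, and that it is $1/2$ when $\gamma=2$. In between it passes through every $1/k$. Thus each $k\ge2$ is the unique optimal order on an open interval of values of $\gamma$.
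\end{rmk}

\subsection{Minimax Optimality and Comparison with Policy Learning}\label{sec:minimax}

Fix a known propensity $p^\ast$, and let $\calP$ be the set of laws with this propensity that satisfy Assumptions~\ref{ass:causal}--\ref{ass:gap}. Let
\[
\mathcal R_n=\inf_{T_n}\sup_{P\in\calP}\E_P|T_n-V^\ast(P)|.
\]
Let $\mathcal R_n^{\mathrm{kn}}$ be the same risk when $T_n$ may also depend on $g$. The lower bounds in the next two results are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:minimax}
Let $s>0$, $\gamma\ge0$, $d\ge1$ and $N\ge2$. Let $M$ be at least a constant that depends only on these numbers.
\begin{enumerate}
\item We have $\mathcal R_n^{\mathrm{kn}}=n^{-r+o(1)}$.
\item We have $n^{-r-o(1)}\le\mathcal R_n\le n^{-\min\{r,2s/d\}+o(1)}$. In particular $\mathcal R_n=n^{-r+o(1)}$ for $s\ge d/4$. If $s>s^\ast(\gamma)$, then $\mathcal R_n\asymp n^{-1/2}$.
\item If $s<s^\ast(\gamma)$, then $r<1/2$. In this case, for every $r'>r$ and every sequence of estimators $T_n(Z_1,\dots,Z_n)$, there is a single $P\in\calP$ such that
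\[
\limsup_{n\to\infty}\P_P\big(|T_n-V^\ast(P)|>n^{-r'}\big)\ge\tfrac14.
\]
\end{enumerate}
\end{theorem}

Part 3 shows that the threshold also limits guarantees that hold one law at a time, such as those of~\cite{WCAS,LvdL,Shi}. The next result shows that a smooth gap density does not help with learning the policy.

\begin{prop}\label{prop:regret}
Let $s<d$, and let $M$ be as in Theorem~\ref{thm:minimax}. For every $\gamma\ge0$, every learned and possibly randomized policy $\wh\pi$ has value $V(\wh\pi)$ satisfying
\[
\sup_{P\in\calP}\E_P[V^\ast-V(\wh\pi)]\gtrsim n^{-2s/(2s+d)}.
\]
\end{prop}

To compare the exponents, let $s<d/2$, $D=d/s$ and $z=1/k\le1/2$. Then
\[
(2+\gamma)(2+D)-2\Lambda_k=\gamma\{2-4z+D(1-2z+2z^2)\}+2z(D-1)\ge\gamma D/2.
\]
Hence $\min\{r,2s/d\}>2s/(2s+d)$ for every $\gamma>0$, so the value is polynomially easier than the policy. For $s^\ast(\gamma)<s<d/2$, the intervals of Corollary~\ref{cor:ci} are shorter, by a power of $n$, than the worst-case regret of any learned policy.

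\section{Extrapolated Smoothing for Irregular Functionals}\label{sec:general}

The upper bound uses the causal structure only through the scores. Let $\Gamma(Z)\in\R^N$ now be any bounded vector of scores, and put
\[
\psi_a(x)=\E[\Gamma_a\mid X=x],\qquad V^\ast=\E\Big[\max_a\psi_a(X)\Big].
\]
Given an independent estimate $\wh\Gamma$, define $\theta_a=\psi_a-\psi_1$ and $b_a(x)=\E[\wh\Gamma_a\mid X=x]-\psi_a(x)$. The maxima of affine scores studied in~\cite{WCAS} take this form, with $\Gamma_a$ equal to the $a$th score plus its Riesz correction.

\begin{theorem}\label{thm:general}
For i.i.d.\ observations with $X\in[0,1]^d$, Proposition~\ref{prop:master}, Theorem~\ref{thm:normal} and Corollary~\ref{cor:ci} hold with these definitions and without Assumption~\ref{ass:causal}.
\end{theorem}

\paragraph{Conditional Balke and Pearl Bounds.} The lower bound of Levis et al.~\cite{Levis} is the expected maximum of eight affine combinations of conditional probabilities. If the instrument is randomized with known probabilities, replacing each conditional probability by its augmented inverse-weighted score gives $b=0$. Under Assumptions~\ref{ass:smooth} and~\ref{ass:gap}, Theorem~\ref{thm:general} then gives root-$n$ intervals for $s>s^\ast(\gamma)$.

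\paragraph{Calibration Error.} Let $X\in[0,1]$ be a prediction of $Y\in[0,1]$, and let $\mu(x)=\E[Y\mid X=x]$. The $L^1$ calibration error $\E|\mu(X)-X|$ corresponds to $\Gamma=(Y-X,X-Y)$, which involves no nuisance. Theorem~\ref{thm:general} with $d=1$ and $\gamma=1$ gives the following.

\begin{corollary}
Suppose that $X$ satisfies the design condition of Assumption~\ref{ass:smooth} and that $\mu$ is $s$-H\"older with $s>3/10$. Suppose that near zero the law of $\mu(X)-X$ consists of an atom at zero, of any size, and a Lipschitz density on each side. Then the $L^1$ calibration error has an asymptotically linear estimator with influence function $\mathrm{sgn}(\mu(X)-X)(Y-X)-\E|\mu(X)-X|$.
\end{corollary}

\section{Conclusion}

The value of the optimal policy can be estimated at the root-$n$ rate in models where no policy can be learned to that accuracy. The extent of the gain is set by the smoothness of the gap distribution, through the threshold~\eqref{eq:threshold}.

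Several questions remain. We have not settled the boundary case $s=s^\ast(\gamma)$, the subpolynomial factors, or the exponent for an unknown design when $r>2s/d$. As in~\cite{AT}, the lower bounds use designs whose support has holes, so we do not claim them for the uniform design. The estimator needs lower bounds on $s$ and $\gamma$. Our results are asymptotic, and we have not studied performance in finite samples.

\appendix

\section{Properties of the Extrapolated Softmax}\label{app:smoother}

\begin{proof}[Proof of Lemma~\ref{lem:smoother}]
An $S$th finite difference annihilates polynomials of degree less than $S$. Hence
\begin{equation}\label{eq:richardson}
\sum_\ell c_\ell=1,\qquad\sum_\ell c_\ell\ell^j=0\quad\text{for }1\le j\le\lceil\gamma\rceil+1.
\end{equation}

\emph{Point 1.} Let $a^\ast$ be a maximizing coordinate of $q$. Then $w_{a^\ast}(q)=1$, so the denominator of $\fm$ is at least one. Write
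\[
\fm(q)=q_{a^\ast}+\frac{\sum_a(q_a-q_{a^\ast})w_a(q)}{\sum_aw_a(q)}.
\]
If $q_{a^\ast}-q_a>2$, then $w_a$ vanishes near $q$. Therefore $|\fm(q)-q_{a^\ast}|\le2$, and each derivative of positive order is bounded. The weights are invariant under translation by $c\1$. Rescaling and~\eqref{eq:richardson} give the claims.

\emph{Point 2.} Consider $q'/(\ell t)$. If $a$ maximizes $q$, no coordinate exceeds the $a$th by more than $1$, so its weight is one. Otherwise some coordinate exceeds the $a$th by at least $2$, so its weight is zero. Thus $\ell t\,\fm(q'/(\ell t))=\fraks(q)^\top q'$ for each $\ell\le S$.

\emph{Point 3.} Put $f(x)=-\fm(-x)$. If $x$ is the vector of gaps of $q$, then $\max_aq_a-\fm(q)=f(x)$. Choose a smooth nondecreasing function $v$ that is the identity on $[0,2]$ and is constant on $[4,\infty)$. For a gap vector, $\min_ax_a=0$. Coordinates with $x_a\ge2$ then have weight zero and do not affect the other weights. Hence
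\[
f(x)=f(v(x_1),\dots,v(x_N)).
\]
The right side is smooth on $[0,\infty)^N$ and is constant in each coordinate beyond $4$. A function $h$ of one variable with these properties satisfies $h(x)=h(4)1\{x\le\infty\}-\int_0^4h'(u)1\{x\le u\}\,du$. Applying this in each coordinate gives a finite signed measure $\mu$ on $([0,4]\cup\{\infty\})^N$ with $f(x)=\int1\{x\le u\}\,\mu(du)$ for all gap vectors. Consequently
\[
\E\Big[\max_a\theta_a(X)-\varphi_t(\theta(X))\Big]=t\int\sum_\ell c_\ell\,\ell\,F(\ell tu)\,\mu(du).
\]
By Assumption~\ref{ass:gap}, $F(\ell tu)=p_{u/4}(4\ell t)+O(t^{1+\gamma})$ uniformly in $u$. The polynomial contributes zero by~\eqref{eq:richardson}.
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

We work in the setting of Section~\ref{sec:general}, so these arguments also prove Theorem~\ref{thm:general}. Assume the conditions of Proposition~\ref{prop:master}. Condition on the nuisance estimates and on fold $0$. Unless the known-design version is used, condition also on the covariates of folds $1,\dots,\bar k$. Write $\E'$ for the resulting expectation, under which the folds remain independent. For $l\ge1$ put
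\[
\bar\theta^{(l)}_j=\E'\wh\theta^{(l)}_j,\qquad e_j^{(l)}=\wh\theta^{(l)}_j-\bar\theta^{(l)}_j.
\]
In particular $\bar\theta_0^{(l)}=\wt\theta$ and $e_0^{(l)}=0$.

\begin{lemma}\label{lem:local}
There is an event $\mathcal E$ of probability $1-O(1/n)$, determined by the conditioning variables, on which $\|\wt\theta-\theta\|_{L^\infty}\lessapprox K_1^{-\alpha}$. On the same event, for all $l\ge1$, $j\in[J]$, $f\in L^2(P_X)$ and $x$ in the support, each coordinate satisfies
\begin{equation}\label{eq:local}
|\bar\theta_j^{(l)}(x)-\theta(x)|\lesssim K_j^{-\alpha},\qquad
\E'e_j^{(l)}(x)^2\lesssim\frac{K_j}m,\qquad
\E'\Big(\int fe_j^{(l)}\,dP_X\Big)^2\lesssim\frac{\|f\|_{L^2}^2}m.
\end{equation}
\end{lemma}

\begin{proof}
Fix $K=K_j$ and a cube $I$ that meets the support. Restrict the measure $KP_X$ to $I^+$, and rescale $I^+$ to a cube of side $3$. By Assumption~\ref{ass:smooth}, the resulting measure has density at most $M$ and mass at least $1/M$. By compactness, there is $c>0$ such that every polynomial of degree less than $s$ with unit coefficient vector exceeds $c$ in absolute value outside a set of volume $1/(2M^2)$. The rescaled population Gram matrix therefore has eigenvalues between two positive constants.

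Wherever empirical Gram matrices are used, $K\le n^{1-c'}$ for some $c'>0$ and all large $n$. For $K_1$ this is immediate. For the other levels it follows from $K_J\lesssim\max\{K_1,R_2\}$ and $R_2=n^{(2+\gamma)y/(2\alpha)}$. Bernstein's inequality and a union bound show that, with probability $1-O(1/n)$, all these matrices lie within a factor of two of their expectations.

On this event $I^+$ contains $O(m/K)$ observations of the fold. For $x\in I$ the fit is $\sum_i\omega_i(x)W_i$, where the weights reproduce polynomials of degree less than $s$ and satisfy $|\omega_i(x)|\lesssim(K/m)1\{X_i\in I^+\}$. Taylor's theorem and $\|b\|_{L^\infty}\lesssim K^{-\alpha}$ give the first bound in~\eqref{eq:local}. Independence gives the second. Each point lies in boundedly many of the cubes $I^+$, so the third quantity is at most a constant times
\[
\sum_I\frac mK\Big(\frac Km\int_I|f|\,dP_X\Big)^2\le\frac Km\sum_IP_X(I)\int_If^2\,dP_X\lesssim\frac{\|f\|_{L^2}^2}m.
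\]

With population Gram matrices, the fit is an average of $m$ i.i.d.\ terms bounded by $CK1\{X_i\in I^+\}$. Its expectation reproduces polynomials, and $P_X(I^+)\lesssim1/K$. The same calculations give~\eqref{eq:local} for every $K$.

Finally, apply Hoeffding's inequality to the coefficients of the pilot in each cube, given the covariates of fold $0$. With probability $1-O(1/n)$, its stochastic error is uniformly $O(\sqrt{K_1/m}\log n)$, and $\sqrt{K_1/m}\asymp K_1^{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
Work on $\mathcal E$, with $n$ large. Note that $J\lesssim\log n$ and
\begin{equation}\label{eq:pilot}
K_1^{-\alpha}\lessapprox tn^{-\kappa},\qquad K_1^{-2\alpha}\lessapprox K_1/n.
\end{equation}
Let $B$ be the set of $x$ at which some gap lies in $(0,(2S+1)t]$. Then $P_X(B)\lesssim t$. We have $\|\wt\theta-\theta\|_{L^\infty}\le t/4$, so Lemma~\ref{lem:smoother} shows that outside $B$ we have $\Psi_1=\Xi$ and $\nabla^k\varphi_t(\wt\theta)=0$ for $k\ge2$. The same lemma shows that $\Psi_1$ is bounded. This proves the last claim of the proposition. It also shows that for $k\ge2$ each entry $w$ of $\nabla^k\varphi_t(\wt\theta(\cdot))$ satisfies
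\begin{equation}\label{eq:weight}
\|w\|_{L^\infty}\lesssim t^{1-k},\qquad\|w\|_{L^1}\lesssim t^{2-k},\qquad\|w\|_{L^2}^2\lesssim t^{3-2k}.
\end{equation}

\paragraph{Bounding the Bias.}
Put $D^{(l)}_j=\bar\theta_j^{(l)}-\bar\theta^{(l)}_{j-1}$ for $j\in[J]$, and $D^{(l)}_{J+1}=\theta-\bar\theta_J^{(l)}$. Lemma~\ref{lem:local} gives $\|D_j^{(l)}\|_{L^\infty}\lessapprox K_j^{-\alpha}$ for all $j\le J+1$. For each $l$ these functions sum to $\theta-\wt\theta$. Therefore
\begin{equation}\label{eq:tensor}
(\theta-\wt\theta)^{\otimes k}=\sum_{j\in[J+1]^k}D^{(1)}_{j_1}\otimes\dots\otimes D^{(k)}_{j_k}.
\end{equation}
For each index $j$, let $i$ be the last position at which it takes its largest value. Call $j$ \emph{retained} if $(j_l)_{l\ne i}\in\mathcal J_{k,i}$. Given $i$ and the other entries, position $i$ is the last maximum exactly when $j_i>j^\dagger$. Summing $D^{(i)}_{j_i}$ over these values gives $\theta-\bar\theta^{(i)}_{j^\dagger}$.

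We have $\E[W\mid X]=\theta(X)+b(X)-b_1(X)\1$, and the folds are independent. Hence $\E'[U_k\mid X]$ is the sum of the retained terms of~\eqref{eq:tensor}, plus terms with one factor $b-b_1\1$ and $k-1$ factors $D^{(l)}_{j_l}$. By~\eqref{eq:pilot} and~\eqref{eq:weight}, the latter terms contribute $\lessapprox n^{-\kappa(k-1)}\|b\|_{L^1}$ to $\E'\Psi_k$.

A term can be omitted for two reasons. First, two of its entries may equal $J+1$. Its contribution is then
\[
\lessapprox t^{2-k}K_J^{-2\alpha}t^{k-2}\le R_2^{-2\alpha}=t^{2+\gamma}.
\]
Second, we may have $\prod_{l\ne i}K_{j_l}>R_k^{k-1}$. Since $K_{j_i}$ is the largest factor, this forces $\prod_lK_{j_l}>R_k^k$. The contribution is then
\[
\lessapprox t^{2-k}R_k^{-\alpha k}=t^{2+\gamma}.
\]
There are at most $(J+1)^k$ terms.

The remainder in the Taylor expansion of $\varphi_t(\theta)$ about $\wt\theta$, taken to order $\bar k$, is $\lessapprox tn^{-\kappa\bar k}\le t^{2+\gamma}$. Since $\nabla\varphi_t^\top\1=1$, we can write $\Psi_1=\wh\Gamma_1+\varphi_t(\wt\theta)+\nabla\varphi_t(\wt\theta)^\top(W-\wt\theta)$. Summing over $k$ gives
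\[
\big|\E'\wh V_n-\E\psi_1(X)-\E\varphi_t(\theta(X))\big|\lesssim\|b\|_{L^1}+(\log n)^Ct^{2+\gamma}.
\]
By Point 3 of Lemma~\ref{lem:smoother}, and because $|\E'\Xi-V^\ast|\lesssim\|b\|_{L^1}$, the same bound holds for $|\E'\wh V_n-\E'\Xi|$.

\paragraph{Bounding the Variance.}
The conditional variance of $\P_n(\Psi_1-\Xi)$ is $O(t/n)$. For $k\ge2$, expanding the tensor in coordinates writes $\P_n\Psi_k$ as a sum of $O(J^{k-1})$ terms of the form
\[
T=\P_n\Big[w(X)\prod_{l\ne i}H_l(X)\,\{W_a-\wh\theta^{(i)}_{j^\dagger,a}(X)\}\Big],
\]
where $H_l$ is a coordinate of $\wh D^{(l)}_{j_l}$. Put $H_i(x)=\E[W_a\mid X=x]-\wh\theta^{(i)}_{j^\dagger,a}(x)$. By Lemma~\ref{lem:local} and~\eqref{eq:pilot},
\begin{equation}\label{eq:factors}
(\E'H_l(x))^2\lessapprox K_1/n\ \ \text{for all }l,\qquad\E'H_l(x)^2\lessapprox K_{j_l}/n\ \ \text{for }l\ne i.
\end{equation}
We claim that the conditional variance of $T$ is $\lessapprox\Sigma$, where
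\[
\Sigma=\frac{\|w\|_{L^2}^2}n\prod_{l\ne i}\frac{K_{j_l}}n.
\]

First fix all the folds. The variance of the average $\P_n$ has expectation $\lessapprox\Sigma$, because the last factor has second moment $O(1+K_J/m)=O(1)$. In the known-design version only the bounded variable $W_a$ enters the average, so the same bound holds for every $K_J$.

Next, in both versions the mean of $T$ given the folds is $\int w\prod_lH_l\,dP_X$. Split each $H_l$ into its mean and its centered part. The product of the means is constant. Consider any other term of the expansion, and choose a centered factor $l_0$ in it, taking $l_0=i$ if possible. Apply the third bound of~\eqref{eq:local} to fold $l_0$, given the other folds. The second moment of the term is at most
\[
\frac Cm\int w^2\prod_{l\ne l_0}\E'(\text{$l$th factor})^2\,dP_X.
\]
If $l_0=i$, this is $\lessapprox\Sigma$ by~\eqref{eq:factors}. Otherwise the $i$th factor is a mean, so its square is $\lessapprox K_1/n\le K_{j_{l_0}}/n$, and the same bound follows. This proves the claim.

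By~\eqref{eq:weight}, the definition of $\mathcal J_{k,i}$ and~\eqref{eq:Lambda},
\[
\Sigma\lesssim n^{-k}t^{3-2k}R_k^{k-1}=t^{2(2+\gamma)}\big(nt^{\Lambda_k}\big)^{-k}\le t^{2(2+\gamma)}.
\]
Adding the standard deviations of all the terms to the bias completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal} and Corollary~\ref{cor:ci}]
Since $\alpha\le1$ and $(2+\gamma)y<2/3$, we have $K_J^{-\alpha}\gtrsim n^{-1/3}$. Proposition~\ref{prop:master} therefore applies, given the nuisance estimates, with probability tending to one. Since $(2+\gamma)y>1/2$, it gives $\wh V_n=\P_n\Xi+o_\P(n^{-1/2})$. The variable $\Xi-V^\ast-\rho$ has conditional mean $o_\P(n^{-1/2})$ and conditional variance $o_\P(1)$. Chebyshev's inequality gives $\wh V_n-V^\ast=\P_n\rho+o_\P(n^{-1/2})$. The folds contain $o(n)$ observations, so including them changes this average by $o_\P(n^{-1/2})$. Finally, $\Psi_1$ is bounded and $\|\Psi_1-V^\ast-\rho\|_{L^2}=o_\P(1)$. Hence $\wh\sigma^2\to\E\rho^2$ in probability.
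\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:minimax}]
Take $\wh Q=0$ and $\wh p=p^\ast$, and truncate $\wh V_n$ to $[-1,1]$. Then $b=0$, and Proposition~\ref{prop:master} bounds the risk by a constant times $n^{-1/2}+(\log n)^Cn^{-(2+\gamma)y}$, uniformly over $\calP$. For a known design, $y$ may be arbitrarily close to $1/\Lambda$. For an unknown design, it may be arbitrarily close to $\min\{1/\Lambda,2\alpha/(2+\gamma)\}$. If $s>s^\ast(\gamma)$, use~\eqref{eq:window}.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

In all the laws below, $Y=0$ under treatment $1$ and $Y=-1$ under any treatment $a\ge3$. Under treatment $2$, $Y\in\{-1,1\}$ has conditional mean $\tau(X)$. Thus $V^\ast=\E\max\{\tau(X),0\}$.

Take $X$ uniform, and compare $\tau\equiv1/4$ with $\tau\equiv1/4+n^{-1/2}$. The two samples have bounded Kullback--Leibler divergence, so $\mathcal R_n\ge\mathcal R_n^{\mathrm{kn}}\gtrsim n^{-1/2}$. This settles the case $r=1/2$. By~\eqref{eq:threshold}, $r<1/2$ holds exactly when $s<s^\ast(\gamma)$, so from now on we assume $s<d$.

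\subsection{The Construction}

Fix an integer $k\ge2$ and a weight $\lambda\in(0,1]$. Constants may depend on both unless we say otherwise. Put
\[
t=n^{-1/\Lambda_k},\qquad \delta=\frac{t^{\gamma/k}}{\log n},\qquad\varepsilon=t\delta,\qquad L=(2\lambda t)^{1/d}.
\]

\paragraph{Cells and Groups.}
Place an \emph{active cube} of side $L$ at a fixed interior point of $\{x\in[0,1]^d:x_1\le1/4\}$. Call the concentric cube of side $3L$ the \emph{hole}. Divide the active cube into cells of side $h\asymp t^{(1+\gamma/k)/s}$, with $L/h$ a multiple of $4k$. This is possible because $s<d$ implies $t^{(1+\gamma/k)/s}/L\to0$. Let $\bar u$ be the affine function of $x_1$ that increases from $-t$ to $t$ across the active cube.

If $d\ge2$, select the cells with indices $(i_1,\dots,i_d)$ such that $i_2\equiv2i_1\pmod4$ and $i_3,\dots,i_d$ are even. Partition the selected cells with a given $i_1$ into \emph{groups} of $k$, and put $u=\bar u$.

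If $d=1$, select every second cell. Divide the active interval into blocks of $2k$ cells, and let the selected cells of each block form a group. On each of these cells, let $u$ be the increasing affine function whose range is the range of $\bar u$ over the whole block.

In both cases a fraction $2^{-d}$ of the cells is selected, and distinct selected cells are at least $h$ apart. The function $u$ has the same distribution on all the cells of a group. Give the selected cells density $2^d$. The image of this measure under $u$ is then $\lambda$ times Lebesgue measure on $[-t,t]$.

\paragraph{Treatment Effects.}
Choose a smooth $\zeta$ supported in $[-1/2,1/2]$, with $|\zeta|\le1/2$ and $\zeta^{(k-2)}(0)\ne0$. Put $\vartheta=-k^{-1}\arccos\zeta$. Then $\cos(k\vartheta)=\zeta$, and $\vartheta=-\pi/(2k)$ outside $[-1/2,1/2]$. For $\iota\in\{0,1\}$, let
\[
\Omega_\iota=\{(2j+\iota)\pi/k:0\le j<k\}.
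\]
Under prior $\iota$, each group $G$ receives an independent phase $\omega_G$, uniform on $\Omega_\iota$. On the $j$th cell of $G$, set
\[
\tau=u+\varepsilon\cos\big(\vartheta(u/t)+\omega_G+2\pi j/k\big).
\]
Modulo $2\pi$, every phase in $\Omega_\iota$ occurs exactly once in each group. The law of $\tau(X)$ will therefore depend on $\iota$, but not on the realized phases.

The support has two further parts. The \emph{padding} is $\{x_1\le1/4\}$ with the hole removed. It has density $1$ and $\tau=0$. The \emph{ramp} is $\{x_1\ge1/2\}$. It has $\tau=x_1-3/4$ and density $2-\lambda\phi(\tau)$, where
\[
\phi(v)=\frac1k\sum_{\omega\in\Omega_0}1\big\{|v-\varepsilon\cos(\omega-\pi/(2k))|\le t\big\}.
\]
Since cosine is even, replacing $\Omega_0$ by $\Omega_1$ leaves $\phi$ unchanged. Divide these densities by their total mass, which lies in $[1/2,2]$ for large $n$. The resulting $g$ is the same under both priors and for all phases.

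\begin{lemma}\label{lem:member}
For large $n$, all these laws belong to $\calP$, with a constant $M$ that does not depend on $k$ or $\lambda$. The value under prior $\iota$ is a constant $V_\iota$, and $|V_0-V_1|\asymp t^{2+\gamma}/(\log n)^k$.
\end{lemma}

\begin{proof}
\emph{Design.} We have $g\le2^{d+1}$. The lower bound on the mass of a ball of radius $\varrho$ is clear for centers in the ramp or the padding. For a center in a selected cell, use that cell if $\varrho\le8h$, and the periodic pattern of cells if $8h<\varrho\le L$. Use the whole active cube if $L<\varrho\le6L$, and the padding otherwise. The constants depend only on $d$.

\emph{Smoothness.} Extend $\tau$ from the ramp with a fixed smooth cutoff that vanishes on $\{x_1\le1/4\}$. Inside the hole, start from $\bar u$ times a cutoff at scale $L$ that equals one on the active cube. For each selected cell, add $\tau-\bar u$ times a cutoff that equals one on the cell and vanishes at distance $h/3$ from it. These last cutoffs have disjoint supports. The part of $\tau$ inside the hole thus has $C^s$ norm
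\[
\lesssim tL^{-s}+\varepsilon h^{-s}+1\{d=1\}h^{1-s}\longrightarrow0.
\]

\emph{Law of the treatment effect.} For small $\delta$, the map $x\mapsto x+\delta\cos(\vartheta(x)+\omega)$ is an increasing diffeomorphism of $\R$. Call its inverse $x_\omega(z,\delta)$, and put
\[
E_\iota(z,\delta)=\frac1k\sum_{\omega\in\Omega_\iota}x_\omega(z,\delta)-z.
\]
This function is smooth in $(z,\delta)$. It vanishes for $|z|\ge1$, because the cosines average to zero there. Outside the image of $[-1,1]$ we have $\partial_zx_\omega=1$. By a change of variables, the selected cells therefore contribute $\lambda\{\phi(v)+\partial_zE_\iota(v/t,\delta)\}$ to the density of $\tau(X)$ at $v$. The ramp cancels the term $\lambda\phi$. Up to normalization, the law of $\tau(X)$ is an atom at zero plus the density
\begin{equation}\label{eq:density}
2+\lambda\,\partial_zE_\iota(v/t,\delta),\qquad|v|\le1/4.
\end{equation}

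Lagrange's inversion formula gives
\[
\partial_\delta^jx_\omega(z,0)=(-1)^j\partial_z^{j-1}\cos^j(\vartheta(z)+\omega),\qquad j\ge1.
\]
The average of $\cos^j(\vartheta+\omega)$ over $\Omega_\iota$ is zero for $j=1$ and is constant in $z$ for $j<k$. For $j=k$ it is a constant plus $(-1)^\iota2^{1-k}\zeta(z)$. Taylor's theorem in $\delta$ yields
\begin{equation}\label{eq:lagrange}
E_\iota(z,\delta)=\frac{(-1)^{k+\iota}2^{1-k}}{k!}\,\delta^k\zeta^{(k-1)}(z)+O(\delta^{k+1}),
\end{equation}
and the remainder bound holds for each fixed derivative in $z$. The second term in~\eqref{eq:density} thus has $C^\gamma$ norm $O(\delta^kt^{-\gamma})=o(1)$. This verifies Assumption~\ref{ass:gap}.

\emph{Values.} Up to normalization, the part of the value that depends on $\iota$ is
\[
\lambda\int_0^\infty v\,\partial_zE_\iota(v/t,\delta)\,dv=-\lambda t^2\int_0^\infty E_\iota(z,\delta)\,dz.
\]
By~\eqref{eq:lagrange}, this is a nonzero constant times $(-1)^\iota t^2\delta^k\zeta^{(k-2)}(0)$, plus $O(t^2\delta^{k+1})$.
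\end{proof}

\begin{lemma}\label{lem:hellinger}
The Hellinger distance between the laws of $(Z_1,\dots,Z_n)$ under the two priors tends to zero.
\end{lemma}

\begin{proof}
By~\eqref{eq:Lambda} and the choices of $t$, $h$ and $\varepsilon$,
\begin{equation}\label{eq:balance}
th^{-d}(nh^d\varepsilon^2)^k\asymp\frac{(nt^{\Lambda_k})^k}{(\log n)^{2k}}\longrightarrow0.
\end{equation}
Since $th^{-d}\to\infty$, we also have $nh^d\varepsilon^2\to0$.

Condition on the covariates and treatments, which have the same law under both priors. Outcomes in different groups are then independent, and outcomes outside the groups have a common law. Suppose that a group contains $\nu$ observations with treatment $2$. Take as reference the law under which their outcomes are independent with means $u(X_i)$. Given the phase $\omega$, the likelihood ratio is
\[
\prod_{i=1}^\nu\{1+\varepsilon\xi_i\cos(\beta_i+\omega)\},\qquad\xi_i=\frac{Y_i}{1+Y_iu(X_i)},
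\]
where $\beta_i$ depends only on $X_i$. Under the reference law the $\xi_i$ are independent, with $\E\xi_i=0$, $\E\xi_i^2\le2$ and $|\xi_i|\le2$. Let $\mathcal L_\iota$ be the average of this ratio over $\Omega_\iota$.

A trigonometric polynomial of degree less than $k$ has the same average over $\Omega_0$ as over $\Omega_1$. Expanding the product and using orthogonality therefore gives
\[
\E(\mathcal L_0-\mathcal L_1)^2\le4\sum_{j\ge k}\binom\nu j(2\varepsilon^2)^j\le4\binom\nu k(2\varepsilon^2)^k\exp(2\nu\varepsilon^2).
\]
Each cosine averages to zero, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Jensen's inequality then gives $\mathcal L_0\ge\exp(-4\nu\varepsilon^2)$. Hence
\[
\E\big(\sqrt{\mathcal L_0}-\sqrt{\mathcal L_1}\big)^2\le\E\frac{(\mathcal L_0-\mathcal L_1)^2}{\mathcal L_0}\lesssim\binom\nu k\varepsilon^{2k}\exp(6\nu\varepsilon^2).
\]
The count $\nu$ is binomial with $n$ trials and success probability $p\lesssim h^d$. For $z=\exp(6\varepsilon^2)$,
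\[
\E\Big[\binom\nu kz^\nu\Big]=\binom nk(pz)^k(1-p+pz)^{n-k}\lesssim(nh^d)^k.
\]
Squared Hellinger distance is subadditive over independent groups, and there are $O(th^{-d})$ groups. Averaging over the covariates and treatments bounds the total by a constant times~\eqref{eq:balance}.
\end{proof}

\subsection{Proofs of the Results in Section~\ref{sec:minimax}}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:minimax}]
An estimator defines a test of the two priors, by choosing the nearer of $V_0$ and $V_1$. By Lemma~\ref{lem:hellinger}, the two error probabilities of any test sum to at least $1-o(1)$. Hence some law in the support of one of the priors satisfies
\begin{equation}\label{eq:failure}
\P\big(|T_n-V^\ast|\ge|V_0-V_1|/2\big)\ge\tfrac12-o(1).
\end{equation}
This remains true if $g$ is revealed. With $\lambda=1$, Lemma~\ref{lem:member} gives
\[
\mathcal R_n\ge\mathcal R_n^{\mathrm{kn}}\gtrsim n^{-(2+\gamma)/\Lambda_k}(\log n)^{-k}.
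\]
The class $\calP$ does not depend on $k$. Taking the supremum of $\Lambda_k$ over $k$ proves Parts 1 and 2.

For Part 3, we may assume $r'\le1$. Fix $k$ with $(2+\gamma)/\Lambda_k<r'$. We insert a sequence of active cubes into the padding, with weights $\lambda_j=2^{-j}$ and rapidly increasing sample sizes $n_j$. Choose isolated centers in a compact subset of the interior of the padding. Take the holes so small that their $100$-fold dilations are disjoint and lie in that interior. Each insertion subtracts its own term $\lambda_j\phi$ from the density of the ramp, which therefore stays in $[1,2]$.

At stage $j$, the earlier insertions are common to both priors. Lemmas~\ref{lem:member} and~\ref{lem:hellinger} therefore apply unchanged. By~\eqref{eq:failure}, for all large $n_j$ we can choose a prior and phases for which the error of $T_{n_j}$ exceeds $2n_j^{-r'}$ with probability at least $0.4$. Fix these phases. An insertion at temperature $t$ changes the law, in total variation, and the value by $O(t)$. We can thus make the later insertions so small that together they change each by at most $1/(10n_j)$. Under the limiting law $P$, the error of $T_{n_j}$ then exceeds $n_j^{-r'}$ with probability at least $0.3$, for every $j$.

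It remains to check that $P\in\calP$. By the proof of Lemma~\ref{lem:member}, we can also require that the $j$th insertion add at most $2^{-j}$ to the $C^s$ norm of $\tau$ and to the $C^\gamma$ norm of~\eqref{eq:density}. For the design, consider a ball of radius $\varrho$ centered in the support. If it meets a hole of side at least $\varrho/10$, it meets no other hole, and the bound for a single insertion applies. Otherwise, each hole that meets the concentric ball of radius $\varrho/2$ has its threefold dilation inside the original ball. That dilation contains at least as much padding as the volume of the hole. The required lower bound on the mass follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
Use the same cells, padding and ramp, with groups of size $2$ and with
\[
\lambda=1,\qquad\varepsilon=0,\qquad t=n^{-s/(2s+d)},\qquad h\asymp t^{1/s}.
\]
Give each group an independent uniform sign $\sigma_G$. Put $\tau=\sigma_Gu$ on its first cell and $\tau=-\sigma_Gu$ on its second. The extension in Lemma~\ref{lem:member} has $C^s$ norm $O(1+th^{-s})=O(1)$. For every choice of signs, the law of $\tau(X)$ is an atom at zero plus a constant density on $[-1/4,1/4]$. All these laws therefore belong to $\calP$.

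Fix the signs of all groups but $G$. The two resulting samples have Kullback--Leibler divergence $O(nh^dt^2)=O(1)$. Since $\int\min(dP,dP')\ge\frac12\exp\{-\mathrm{KL}(P,P')\}$~\cite[Lemma 2.6]{Tsy}, their laws overlap by a positive constant. For any policy, the regrets on $G$ under the two signs sum to at least $\int_G|u|\,dP_X$. Averaging over the signs and summing over the groups, the expected regret is
\[
\gtrsim\sum_G\int_G|u|\,dP_X\asymp t^2=n^{-2s/(2s+d)}.\qedhere
\]
\end{proof}

\end{document}
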